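\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Update}{\mathrm{Update}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Online Trust and Asynchronous Byzantine Agreement\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Byzantine agreement among $n$ processes in an asynchronous network. The adversary is computationally unbounded, sees all states and messages, and adaptively corrupts $f<n/3$ processes. All known polynomial-time protocols for this problem learn over time which processes to trust, as an online robust mean estimator does. The best published latency is $\tilde O(n^{12})$ at the optimal resilience $n=3f+1$, and $\tilde O(n^{5/2})$ for $f<n/400$. The known lower bound is $\tilde\Omega(n)$.

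We close this gap up to logarithmic factors. For every $f<n/3$ we give a protocol that never errs, terminates with probability one, uses polynomial local computation, and has expected latency $\tilde O(n)$. Its main component is an online learner of trust. With high probability, the malicious sources cannot steer the sum of the trusted reports for more than $\tilde O(n)$ rounds, and the trust placed in a typical source changes only a constant number of times.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

A robust estimator limits the harm that malicious data sources can do in one estimation task. When the same sources serve many tasks, one can hope to limit their \emph{total} harm, because each manipulation leaves evidence. Kane, Diakonikolas, Xiao and Liu~\cite{KDXL23} formalized this as online robust mean estimation. In their model $n$ sensors report for $T$ rounds, a fixed $\epsilon$-fraction of them are malicious, and an estimate is due in every round. For data of bounded covariance they obtain total $\ell_2$ error $O(\sqrt\epsilon\log T)$. Their wider aim is an algorithmic theory of trust that limits the long-run influence of Byzantine failures on online systems.

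We pursue this aim for the problem that defined Byzantine failures, namely agreement. In an asynchronous network, agreement requires randomness~\cite{FLP85}. The processes repeatedly combine their local coins into a shared one, and the faulty processes try to spoil each attempt. The running time thus measures the total harm that a fixed set of malicious sources can do.

\paragraph{Asynchronous Agreement: Problem Setup}
We use the standard model without cryptography or private channels.

\begin{definition}[Full-Information Model]
There are $n$ processes, joined by authenticated point-to-point channels, and each can flip fair coins. A computationally unbounded adversary sees all states and messages, including each coin once it is flipped. It schedules all deliveries. At any time it may \emph{corrupt} a process, up to $f$ in total, and it then controls that process and its undelivered messages. A process is \emph{good} if it is never corrupted. Messages between good processes are eventually delivered.
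\end{definition}

\begin{definition}[Byzantine Agreement and Latency]
Each process has an input in $\{-1,1\}$. All good processes must decide the same value, this value must be the input of a good process, and they must decide and halt with probability one. Suppose that all processes start at time $0$, local computation takes no time, and every message between good processes takes at most one time unit. The \emph{latency} is the time by which all good processes have halted. The processes have no clocks.
\end{definition}

The problem is solvable exactly when $f<n/3$~\cite{BT85,Bra87}. For $f=\Theta(n)$, the classical protocols~\cite{Ben83,Bra87} have exponential latency. The known lower bound is $\tilde\Omega(n)$, due to Aspnes~\cite{Asp98} and Attiya and Censor~\cite{AC08}; see \cite[Section 2]{HPZ24}.

Online robust estimation suggests, heuristically, that about $n$ attempts should suffice. If the honest sensors report fair signs, their average over $T\approx n$ rounds is a random vector of constant norm. For very small $\epsilon$, the estimator of~\cite{KDXL23} tracks this vector, so the adversary cannot dictate its outputs. Two difficulties remain. At $n=3f+1$ the adversary can delay $f$ good processes, which leaves $f+1$ good ones against $f$ corrupt ones. Moreover, each attempt in the known polynomial protocols takes $\Omega(n)$ time, so even $n$ attempts would give quadratic latency.

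\subsection{Our Results}

Our main result determines the latency of the problem up to logarithmic factors when $f=\Theta(n)$.

\begin{theorem}[Agreement in Nearly Linear Time]\label{thm:main}
For all $n$ and $f<n/3$, there is an asynchronous Byzantine agreement protocol in the full-information model with expected latency $O(n\log^{17}n)$. The same bound holds with probability at least $1-n^{-10}$. Each broadcast is processed in time polynomial in $n$.
\end{theorem}

We have not optimized the power of the logarithm. The table compares Theorem~\ref{thm:main} with earlier protocols.

\begin{center}
\begin{tabular}{llll}
 & Resilience & Latency & Local computation\\\hline
Bracha~\cite{Bra87} & $f<n/3$ & $2^{O(n)}$ & polynomial\\
King, Saia~\cite{KS16} & $f<n/400$ & $\tilde O(n^{5/2})$ & exponential\\
King, Saia~\cite{KS16} & $f<n/10^9$ & $O(n^3)$ & polynomial\\
Huang, Pettie, Zhu~\cite{HPZ22} & $f<n/(4+\epsilon)$ & $\tilde O(n^4/\epsilon^4)$ & polynomial\\
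Huang, Pettie, Zhu~\cite{HPZ24} & $f<n/(3+\epsilon)$ & $\tilde O(n^4/\epsilon^8)$ & polynomial\\
Huang, Pettie, Zhu~\cite{HPZ24} & $f<n/3$ & $\tilde O(n^{12})$ & polynomial\\
Theorem~\ref{thm:main} & $f<n/3$ & $\tilde O(n)$ & polynomial
\end{tabular}
\end{center}

The protocol rests on a result about trust in a sensor model. Its precise form is Theorem~\ref{thm:trust} together with Lemma~\ref{lem:typical}.

\begin{theorem}[Online Trust, informal]
Suppose that $f$ of $n=3f+1$ sensors are malicious and the others report sums of fair coins. In each round the adversary announces a target, and then hears and adds to the reports of sensors that the learner currently allows. There is a polynomial-time learner such that, with high probability, the sum of the reports misses the target within $\tilde O(n)$ rounds. Until then, time splits into $O(1)$ intervals, and throughout each interval a fixed set of $\Omega(n)$ honest sensors is trusted.
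\end{theorem}

\subsection{Overview of Techniques}

The protocol runs in iterations. The processes first average their preferences until they nearly agree on a real threshold $\theta$. They then flip coins, form a weighted sum $\sigma$, and adopt the sign of $\sigma-\theta$. To preserve disagreement, the adversary must make $\sigma$ land near $\theta$, which was fixed before the coins were flipped.

To bound the number of iterations, imagine a distribution over candidates for the set of good processes. Let $\Pi_{ij}$ be the probability that $i$ and $j$ are both good. Honest reports are uncorrelated, whereas a sum that stays near zero needs negative correlations. We charge each candidate $-x_ix_j/\Pi_{ij}$ for each pair $i,j$ that it contains, and add terms that account for variances and for $\theta$. The true set pays zero in expectation, while the average candidate pays a constant whenever the adversary succeeds. There are at most $2^n$ candidates, so this can last for only about $n$ iterations. To be efficient, we keep only the matrix $\Pi$ and update it by mirror descent.

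The charge is usable only if $\Pi_{ij}$ is not too small for the pairs that flip. This holds among the processes with $\Pi_{ii}\ge0.51$. There may be only $f$ of these, however, which is too few to guarantee termination. We show that they can always be extended to a suitable set of $f+1$ processes. Choosing the extension requires exact agreement, which we obtain from a slower version of our own protocol. It runs in the background, and with high probability no iteration needs to wait for it.

Next we must make iterations fast. The adversary can hide the latest coin of each process. With equal weights, drowning this influence takes about $n$ coins per process. We instead spread a small total weight over committees of sizes $4,8,\dots,n$, and stop when the accumulated variance reaches $1$. Hidden coins are then negligible. If the committee of size $s$ has a constant fraction of good and trusted members, these alone finish the iteration in time $\tilde O(s)$. We take committees from expander graphs. For any \emph{fixed} set of $\Omega(n)$ good and trusted processes, the committee of size $s$ then fails in only an $O(1/s)$ fraction of the iterations, so the average iteration takes polylogarithmic time.

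The trusted set is not fixed, and the adversary knows the committees in advance. It could try to discredit each committee just before its turn. The analysis in~\cite{KDXL23} uses the fact that its weights only decrease and so have small total variation. Our trust scores move in both directions, but we recover small total variation by a form of friction. We keep a second vector $q$, constrained to lie within $10^{-3}$ of the diagonal of $\Pi$. The truth satisfies this constraint with slack, and as a result every movement of $q$ lowers our potential in proportion to its $\ell_1$ length.

\subsection{Prior and Related Work}

\paragraph{Robust Statistics}
Efficient high-dimensional robust estimation began with~\cite{DKKLMS16,LRV16}, and the online model is from~\cite{KDXL23}. Our update is matrix multiplicative weights~\cite{TRW05,AK07}. Regret minimization has been used for offline robust estimation in~\cite{DHL19,HLZ20}.

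\paragraph{Agreement by Fraud Detection}
King and Saia~\cite{KS16} introduced statistical detection of biased coins, together with a blackboard on which each coin is acknowledged before the next is flipped. We use a variant of that blackboard. Huang, Pettie and Zhu~\cite{HPZ22,HPZ24} introduced pairwise correlation tests. They also explained why $n=3f+1$ is hard: the corrupt processes can mirror the good ones. Reliable broadcast and validation are due to Bracha~\cite{Bra87}, agreement by averaging to~\cite{DLPSW86,AAD04}, and our way of selecting one proposal to~\cite{BKR94}.

\paragraph{Shared Coins and Synchronous Networks}
Aspnes and Waarts~\cite{AW96} used weighted votes with a variance threshold against crash faults. Rotating committees appear in the synchronous protocol of Chor and Coan~\cite{CC85}. In synchronous networks, Dufoulon and Pandurangan~\cite{DP25} obtain $\tilde O(1+f^2/n)$ rounds, and Efron~\cite{Efr26} recently proved a nearly matching lower bound. Theorem~\ref{thm:main} shows that for $f=\Theta(n)$ these synchronous protocols can be matched, up to logarithmic factors, without any synchrony.

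\subsection{Discussion and Open Problems}

Theorem~\ref{thm:main} concerns latency, as defined in~\cite{HPZ24}. It does not give a nearly linear bound on the number of steps of a process. By delaying the heavily weighted processes, the adversary can make the others flip polynomially many coins within one time unit.

Running our protocol on $3f+1$ of the processes gives latency $\tilde O(f)$, which leaves a gap when $f$ is much smaller than $n$.

\begin{question}
Is latency $\tilde O(1+f^2/n)$ achievable for all $f<n/3$?
\end{question}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\ip AB=\tr(AB)$ for symmetric matrices, and $\circ$ for the entrywise product. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. We set $\sign(0)=1$.

We assume that $n=3f+1$. In general, increase $f$ to $\lfloor(n-1)/3\rfloor$, let $3f+1$ processes run the protocol, and let the rest adopt a decision reported by $f+1$ of them. We also assume that $n$ exceeds a large constant, since otherwise the protocol of~\cite{Bra87} suffices.

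\paragraph{Parameters}
Let $J=\lceil\log_2n\rceil$. The protocol has two versions:
\[
\text{slow:}\quad \gamma=\frac1{4n},\ \ \mu=\frac1{2n};
\qquad\qquad
\text{fast:}\quad \gamma=\frac1{(10J)^2},\ \ \mu=\frac1{100}.
\]
In both versions,
\begin{gather*}
k=\Big\lceil\frac{6\ln n}{\gamma}\Big\rceil,\qquad
\Lambda=\lceil400\ln n\rceil,\qquad
\beta=\lceil1000\ln n\rceil,\qquad
\rho=10^{-3},\qquad \xi=n^{-20},\\
\kappa=\frac1{24k},\qquad \omega=\frac1{700k},\qquad
\eta=\frac1{2000k^2\Lambda},\qquad
T=\Big\lceil\frac{3\beta n}{\eta}\Big\rceil .
\end{gather*}
We always have $k=O(n\log n)$, $\eta\ge n^{-3}$ and $T\le n^4$. In the fast version, $k=\Theta(\log^3n)$ and $T=\Theta(n\log^8n)$.

\paragraph{Tools}
We use the following known results.

\begin{fact}[Reliable Broadcast~\cite{Bra87}]\label{fact:rb}
For $n\ge3f+1$, processes can broadcast labeled messages with the following guarantees. A message broadcast by a good process is received by all good processes within $3$ time units, and nothing else is received in its name. If an uncorrupted process receives a message, then all good processes receive it within $2$ time units, and no uncorrupted process receives a different message with the same sender and label.
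\end{fact}

The last guarantee holds even if the first receiver is corrupted later. In Bracha's protocol it has seen $2f+1$ ``ready'' messages, and $f+1$ of them were sent to everyone by good processes.

\begin{fact}[Ramanujan Graphs~\cite{MSS15,Coh16}]\label{fact:exp}
For all $n$ and $d\ge3$, one can construct in deterministic polynomial time a $d$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$.
\end{fact}

For $A\succeq0$ and $B\succ0$, let $D(A\|B)=\tr(A\log A-A\log B-A+B)$. This is the Bregman divergence of $\tr(A\log A)$. It is nonnegative and convex in each argument. If $L$ is symmetric and $\eta\|L\|\le1$, the Golden--Thompson inequality gives the standard bound
\begin{equation}\label{eq:mmw}
\min_{A\succeq0}\big\{\eta\ip LA+D(A\|B)\big\}
=\tr B-\tr e^{\log B-\eta L}
\ \ge\ \eta\ip BL-\eta^2\ip B{L^2}.
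\end{equation}

\section{Online Trust with Optimal Resilience}\label{sec:trust}

In this section we describe the learner. Everything here is deterministic. For a symmetric $n\times n$ matrix $\Pi$, let $p$ denote its diagonal. Define the convex set
\[
\K=\big\{(\Pi,q):\ \Pi\succeq pp^\top,\ \ \tr\Pi=n-f,\ \ q\in\R^n,\ \ \|p-q\|_\infty\le\rho\big\}.
\]
On $\K$ we have $p\in[0,1]^n$. A \emph{state} is a point $Z=(\Pi,q)\in\K$ with $\Pi\succeq n^{-7}I$. Two points are \emph{close} if all their entries differ by at most $\xi$. With $\alpha=(n-f)/n$, the initial state is
\[
Z_\circ=\big(\alpha^2\mathbf 1\mathbf 1^\top+\alpha(1-\alpha)I,\ \alpha\mathbf 1\big).
\]

\begin{definition}
A set $S\subseteq[n]$ is \emph{compatible} with a state if $p_i\ge1/2$ and $\Pi_{ij}\ge\gamma$ for all $i,j\in S$. A \emph{report} consists of a target $\theta\in\R$, values $x\in\R^n$ and variances $a\in\R_{\ge0}^n$, such that $1\le\sum_ia_i\le3$ and $x_i^2\le\Lambda a_i$ for all $i$. It is \emph{steered} for a state if the support of $a$ is compatible with that state and $|\sum_ix_i-\theta|\le1/10$.
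\end{definition}

The natural loss has coefficients $1/\Pi_{ij}$. We need coefficients that are defined before we know who reports, and that are dominated by a positive semidefinite matrix with small diagonal. A truncated geometric series has both properties. Given a state, put $r_i=\max(p_i,1/2)$ and
\[
K_{ij}=\frac{\Pi_{ij}-p_ip_j}{r_ir_j},\qquad
M_{ij}=\frac1{2r_ir_j}\sum_{l=0}^{k-1}\Big(\frac{1-K_{ij}}2\Big)^l,\qquad
N_{ij}=\frac1{2r_ir_j}\sum_{l=0}^{k-1}\Big(\frac{1+K_{ij}}2\Big)^l .
\]
Let $A=\kappa N-M$ and $X=\diag(x)$. For any $\theta,x,a$, the \emph{loss} is
\begin{equation}\label{eq:loss}
L(Z,\theta,x,a)=\frac1{1+\theta^2}\Big(XAX+\diag\big(2\theta x_i/r_i-a_iA_{ii}\big)_{i\in[n]}\Big).
\end{equation}

\begin{framed}
\noindent\textbf{Algorithm 1:} $\Update(Z,\theta,x,a)$, where $Z=(\Pi,q)$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Let $L=L(Z,\theta,x,a)$.
\item Let $Z^+$ minimize $\eta\ip L{\Pi'}+D(\Pi'\|\Pi)+\beta\|q'-q\|^2$ over $(\Pi',q')\in\K$.
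\item Return a state close to $(1-n^{-6})Z^++n^{-6}Z_\circ$, computed by a fixed deterministic routine.
\end{enumerate}
\end{framed}

The objective is $\Omega(1/n)$-strongly convex on $\K$, and the point in Step 3 is at inverse polynomial distance from the relative boundary of $\K$. Hence the ellipsoid method, followed by rounding, returns such a state with $O(\log n)$-bit entries in polynomial time.

The next theorem allows each state to be an average of several slightly different updates, because the processes will have slightly different views.

\begin{theorem}\label{thm:trust}
Let $H\subseteq[n]$ have size $n-f$ and indicator vector $h$. Let $Z_1=Z_\circ,Z_2,\dots,Z_t$ be states and let $\ell_1,\dots,\ell_{t-1}$ be real numbers. Suppose that for every $s<t$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $Z_{s+1}$ is a convex combination of states $\Update(Z,\theta,x,a)$, in each of which $Z$ is a state close to $Z_s$, the report is steered for $Z$, and $h^\top L(Z,\theta,x,a)h\le\ell_s$;
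\item $\eta\sum_{s'\le s}(\ell_{s'}-1/8)\le n$.
\end{enumerate}
Then $t<T$. Moreover, $[t]$ can be split into $O(1)$ intervals, each having a set $G\subseteq H$ with $|G|\ge n/20$ such that $p_i\ge0.51$ for all $i\in G$ in every state of the interval.
\end{theorem}

We begin with the properties of the coefficients.

\begin{lemma}\label{lem:coeff}
For every state, $-N\preceq M\preceq N$ and $N_{ii}\le2k$. Also $(\sum_iz_i/r_i)^2\le2z^\top Nz$ for all $z\in\R^n$. If $i,j$ lie in a compatible set, then $|\Pi_{ij}M_{ij}-1|\le n^{-3}$.
\end{lemma}

\begin{proof}
The matrix $K$ is positive semidefinite and $K_{ii}=p_i(1-p_i)/r_i^2\le1$. Thus $|K_{ij}|\le1$ and $N_{ii}\le2k$. The polynomials $(1+w)^l$ and $(1+w)^l\pm(1-w)^l$ have nonnegative coefficients. By the Schur product theorem, $N\pm M\succeq0$, and $N$ dominates its term with $l=0$. That term is the matrix $(1/(2r_ir_j))_{ij}$, which gives the third claim.

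For compatible $i,j$ we have $r_i=p_i$ and $r_j=p_j$. So $g=(1-K_{ij})/2=1-\Pi_{ij}/(2p_ip_j)$ lies in $[0,1-\gamma/2]$. Then $\Pi_{ij}M_{ij}=1-g^k$, and $g^k\le e^{-\gamma k/2}\le n^{-3}$.
\end{proof}

Next we show that a steered report gives the current state a constant loss. The term $\kappa N$ in $A$ pays for the second-order term in~\eqref{eq:mmw}.

\begin{lemma}\label{lem:progress}
If the report is steered for $Z$, then $L=L(Z,\theta,x,a)$ satisfies $\eta\|L\|\le1$ and $\ip\Pi L-\eta\ip\Pi{L^2}\ge1/4$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_ix_i$ and $Q=\ip\Pi{XNX}\ge0$. We have $\|x\|^2\le3\Lambda$, and so $\|x\|_1^2\le3n\Lambda$. Lemma~\ref{lem:coeff} gives
\[
\ip\Pi{XMX}=\sigma^2\pm o(1),\qquad
\sum_ia_ip_iM_{ii}\ge1-o(1),\qquad
\kappa\sum_ia_ip_iN_{ii}\le\frac14 .
\]
Since $p_i=r_i$ on the support of $x$,
\begin{equation}\label{eq:first}
(1+\theta^2)\ip\Pi L\ \ge\ \kappa Q+\theta^2-(\sigma-\theta)^2+\frac34-o(1)\ \ge\ \kappa Q+\frac{1+\theta^2}2 .
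\end{equation}

Write $(1+\theta^2)L=B_+-B_-+\Delta$, where $\Delta$ is the diagonal term in~\eqref{eq:loss} and
\[
B_+=X\big(\kappa N+\tfrac12(N-M)\big)X,\qquad B_-=\tfrac12X(N+M)X .
\]
Both matrices are positive semidefinite, and $B_++B_-\preceq2XNX$. Hence $\|B_\pm\|\le2\tr(XNX)\le12k\Lambda$, and
\[
\ip\Pi{B_+^2+B_-^2}\le12k\Lambda\ip\Pi{B_++B_-}\le24k\Lambda Q.
\]
Also $\|\Delta\|_F/(1+\theta^2)\le2\|x\|+12k\le13k$ and $\ip\Pi{\Delta^2}\le\|\Delta\|_F^2$. These bounds give $\eta\|L\|\le1$. Using $(B_+-B_-+\Delta)^2\preceq3(B_+^2+B_-^2+\Delta^2)$, they also give
\[
\eta\ip\Pi{L^2}\le\frac{72\eta k\Lambda Q}{1+\theta^2}+507\eta k^2\le\frac{\kappa Q}{1+\theta^2}+\frac14 .
\]
Together with~\eqref{eq:first}, this proves the lemma.
\end{proof}

Our potential function is
\[
\Phi(\Pi,q)=D(hh^\top\|\Pi)+\beta\|h-q\|^2 .
\]
The following lemma contains the friction argument.

\begin{lemma}\label{lem:friction}
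If the report is steered for $Z$, then the point $Z^+=(\Pi^+,q^+)$ in Algorithm 1 satisfies
\[
\Phi(Z^+)+2\beta\rho\|q^+-q\|_1\le\Phi(Z)+\eta\,h^\top Lh-\eta/4 .
\]
\end{lemma}

\begin{proof}
We have $\Pi^+\succ0$, because the objective has derivative $-\infty$ at a singular matrix in the direction of $Z_\circ$. By~\eqref{eq:mmw} and Lemma~\ref{lem:progress}, the minimum value of the objective is at least $\eta/4$. First-order optimality therefore gives, for every $(\Pi',q')\in\K$,
\[
\eta\ip L{\Pi'}+D(\Pi'\|\Pi)+\beta\|q'-q\|^2\ \ge\ \eta/4+D(\Pi'\|\Pi^+)+\beta\|q'-q^+\|^2 .
\]
Take $\Pi'=hh^\top$ and $q'=h+\rho\sign(q-q^+)$. This point lies in $\K$, and
\[
\|q'-q^+\|^2-\|q'-q\|^2=\|h-q^+\|^2-\|h-q\|^2+2\rho\|q^+-q\|_1 .
\]
Substituting proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trust}]
Write $q_s$ for the second component of $Z_s$. Fix $s<t$ and consider the nonnegative convex function $F(\Pi',q')=\Phi(\Pi',q')+2\beta\rho\|q'-q_s\|_1$.

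The matrices of two close states satisfy $\Pi'\preceq(1+n^8\xi)\Pi''$. Since the logarithm is operator monotone, $\Phi$ and $F$ change by at most $n^{-10}$ between close states. By convexity, mixing with $Z_\circ$ in Algorithm 1 increases $F$ by at most $n^{-6}F(Z_\circ)=O(\beta n^{-5})$. These errors total at most $n^{-4}\le\eta/40$. By Lemma~\ref{lem:friction}, each updated state in (a) thus has $F\le\Phi(Z_s)+\eta(\ell_s-1/8)-\eta/10$. By convexity, so does $Z_{s+1}$.

The matrix of $Z_\circ$ is at least $I/5$, and $\|h-\alpha\mathbf 1\|^2=f(n-f)/n\le2n/9$. So $\Phi(Z_\circ)+n\le n\ln(5n)+2\beta n/9+n\le0.225\beta n$. Summing and using (b), we obtain for every $s\le t$
\begin{equation}\label{eq:master}
\Phi(Z_s)+2\beta\rho\sum_{s'<s}\|q_{s'+1}-q_{s'}\|_1+\frac{\eta(s-1)}{10}\ \le\ 0.225\,\beta n .
\end{equation}
All three terms on the left are nonnegative. The third shows that $t<T$.

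The first shows that each state has $\|h-q\|^2\le0.225n$, and hence $\|h-p\|^2\le0.23n$. Since $\|p\|^2\ge(n-f)^2/n\ge4n/9$,
\[
\sum_{i\in H}(2p_i-1)=\|p\|^2-\|h-p\|^2\ge0.21n .
\]
Therefore $\sum_{i\in H}(q_i-1/2)\ge0.104n$. As $q_i\le1.001$, at least $n/10$ members of $H$ have $q_i\ge0.55$.

The second term shows that the path $q_1,\dots,q_t$ has $\ell_1$ length at most $113n$. Split $[t]$ greedily into $O(1)$ intervals, inside each of which the path has length at most $n/1000$. Within an interval, at most $n/30$ coordinates can fall from at least $0.55$ to below $0.52$. So at least $n/20$ members of $H$ keep $q_i\ge0.52$, and hence $p_i\ge0.51$, throughout the interval.
\end{proof}

For termination with probability one, we need a compatible set that is too large to be entirely corrupt. We find it by the classical ball-growing argument for graphs without short odd cycles (cf.~\cite{MS85}). Write $\Pi-pp^\top$ as the Gram matrix of vectors $v_1,\dots,v_n$. If $p_i+p_j\ge1$, then
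\begin{equation}\label{eq:pair}
0\le\|v_i+v_j\|^2=2\Pi_{ij}-(p_i+p_j)(p_i+p_j-1)\le2\Pi_{ij}-(p_i+p_j-1).
\end{equation}

\begin{lemma}\label{lem:set}
With the fast parameters, one can compute from any state $Z$, in deterministic polynomial time, a set $S(Z)$ of at least $f+1$ processes such that $p_i\ge\frac12+\frac1{4n}$ and $\Pi_{ij}\ge2\gamma$ for all $i,j\in S(Z)$.
\end{lemma}

\begin{proof}
Let $W=\{i:p_i\ge0.51\}$ and $U=\{i:\frac12+\frac1{4n}\le p_i<0.51\}$. Then
\[
f+1=\sum_i(2p_i-1)\le|W|+0.02|U|+\tfrac12 .
\]
Join $i,j\in U$ by an edge if $\Pi_{ij}<2\gamma$. By~\eqref{eq:pair}, $\|v_i+v_j\|<2\sqrt\gamma=1/(5J)$ on each edge. Along an odd closed walk from $i$, the alternating sum of these edge vectors is $2v_i$. Since $\|2v_i\|=2\sqrt{p_i(1-p_i)}>0.9$, there is no odd closed walk of length at most $2J+1$.

Grow a ball around any vertex until adding the next layer would at most double its size. Its radius is at most $J$, so no edge lies inside a layer. Select the union of its even layers or of its odd layers, whichever is larger. Delete the ball and the next layer, and repeat. This gives an independent set $U'$ with $|U'|\ge|U|/4$.

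The set $S(Z)=W\cup U'$ has more than $f$ elements. For its pairs with a member in $W$, inequality~\eqref{eq:pair} gives $\Pi_{ij}\ge0.005\ge2\gamma$.
\end{proof}

\section{Agreement in Nearly Linear Time}

In this section we prove Theorem~\ref{thm:main}. We first choose the weights of the coins (Section~\ref{ssec:weights}) and describe the protocol (Section~\ref{ssec:protocol}). We then verify the hypotheses of Theorem~\ref{thm:trust} (Section~\ref{ssec:honest}) and bound the latency (Section~\ref{ssec:latency}). Statements apply to both versions unless we say otherwise.

\subsection{Weights at All Scales}\label{ssec:weights}

For $2\le j<J$, let $P_j$ be the biadjacency matrix from Fact~\ref{fact:exp} with $d=2^j$, divided by $d$. Let $P_J$ have all entries $1/n$. Index rows modulo $n$. The \emph{weight} of process $i$ in iteration $t$ is
\[
u_{t,i}=\frac\omega J\sum_{j=2}^JP_j(t,i).
\]
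Thus $\sum_iu_{t,i}\le\omega$ and $u_{t,i}\ge\omega/(Jn)$. In particular $3/u_{t,i}^2\le n^5$.

\begin{lemma}\label{lem:weights}
If $|G|\ge n/20$, then $\sum_{t=1}^n\big(\sum_{i\in G}u_{t,i}^2\big)^{-1}=O(nk^2J^3)$.
\end{lemma}

\begin{proof}
Say that row $t$ \emph{hits} at scale $j$ if $\sum_{i\in G}P_j(t,i)\ge1/40$. Every row hits at scale $J$. For $j<J$, the singular value bound gives
\[
\sum_{t=1}^n\Big(\sum_{i\in G}P_j(t,i)-\frac{|G|}n\Big)^2\le\frac4{2^j}\cdot\frac n4 ,
\]
so at most $1600n/2^j$ rows fail to hit at scale $j$. Let $j(t)$ be the first scale at which row $t$ hits. Then $\sum_{t=1}^n2^{j(t)}=O(nJ)$.

A row of $P_j$ has at most $2^j$ nonzero entries. By Cauchy--Schwarz, $\sum_{i\in G}u_{t,i}^2\ge(\omega/J)^2\,2^{-j(t)}/1600$. The lemma follows.
\end{proof}

\subsection{The Protocol}\label{ssec:protocol}

Processes communicate by reliably broadcasting \emph{records}. A record has a sender and a label, may carry a sign, and \emph{cites} other records by their senders and labels. A process \emph{accepts} a record once it has received it and accepted everything that it cites, provided the citations have the form required in Algorithm 2. The \emph{value} of a record is determined by the records it cites, and each receiver computes it.

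A record is \emph{valid} if some process accepts it while uncorrupted. By Fact~\ref{fact:rb}, each sender has at most one valid record with a given label. All good processes accept a valid record within $2$ time units of its first acceptance. They accept a record of a good process within $3$ time units of its issue.

\begin{framed}
\noindent\textbf{Algorithm 2:} Agreement, for process $i$.

\smallskip\noindent
Broadcast an \emph{input} record. For all $t\ge1$, issue each record below once, as soon as the accepted records allow it. Each group of $n-f$ or $f+1$ cited records must have distinct senders.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Start.} $\mathrm{State}(1,0)$ cites $n-f$ inputs. Its value is $(y,Z_\circ)$, where $y$ is their majority.

\item \textbf{Average.} For $1\le l\le R:=20J+1$, $\mathrm{State}(t,l)$ cites $n-f$ records $\mathrm{State}(t,l-1)$. Its value is the average of theirs. Records $\mathrm{State}(t,R)$ are the \emph{final} records of iteration $t$. On accepting a final record with $|y|\ge3/4$, \textbf{decide} $\sign(y)$.

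\item \textbf{Select} (fast version only). Run the selection procedure below in the background. If it returns a final record of iteration $t$, issue $\mathrm{Ticket}(t)$ citing that record.

\item \textbf{Flip.} Each record $\mathrm{Coin}(t,l)$ carries a fresh random sign and has \emph{mass} $u_{t,i}^2$. The record $\mathrm{Coin}(t,1)$ cites a \emph{license}, which is either
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item a final record of iteration $t$ with $p_i\ge1/2+\mu$; or
\item (fast version only) $f+1$ records $\mathrm{Ticket}(t)$ that cite the same final record, whose state $Z$ has $i\in S(Z)$.
\end{itemize}
The record $\mathrm{Coin}(t,l+1)$ cites $n-f$ acknowledgments of $i$'s record $\mathrm{Coin}(t,l)$.

\item \textbf{Acknowledge or close.} On accepting a coin of iteration $t$, add up the masses of all accepted coins of that iteration. If the total is less than $1$, issue an \emph{acknowledgment} citing the coin. The first time it is at least $1$, issue $\mathrm{Close}(t)$ citing all these coins. Any record $\mathrm{Close}(t)$ must cite coins of total mass at least $1$.

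\item \textbf{Update.} $\mathrm{State}(t+1,0)$ cites a final record of iteration $t$, with value $(y,Z)$, and $n-f$ records $\mathrm{Close}(t)$. Its \emph{view} is the set of coins that the latter cite. Let $m_j$ and $s_j$ be the number and the sum of the coins of process $j$ in the view. Let $\bar s_j$ be $s_j$ clipped to absolute value at most $\lfloor\sqrt{\Lambda m_j}\rfloor$. Put
\[
\theta=-2ny,\qquad x_j=u_{t,j}\bar s_j,\qquad a_j=u_{t,j}^2m_j .
\]
The value is $\big(\sign(\sum_jx_j-\theta),\,Z'\big)$. Here $Z'=Z_\circ$ if $T$ divides $t$, and $Z'=\Update(Z,\theta,x,a)$ otherwise.
\end{enumerate}
\end{framed}

\paragraph{Selection}
Iteration $t$ of the fast version has $n$ instances of the slow version. A process takes part in an instance even before it has an input for it. It gives input $+1$ to instance $j$ when it accepts $j$'s final record of iteration $t$, unless it has already given an input. Once it decides $+1$ in some instance, it gives input $-1$ to all instances that lack its input. When all instances have decided, it selects the final record of the least $j$ whose instance decided $+1$.

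\paragraph{Halting}
Once an uncorrupted process decides, all good processes accept the same record and decide within $2$ time units. After deciding $b$, a process issues no more records in that instance but keeps serving reliable broadcasts. In the main instance it also sends $\mathrm{Done}(b)$ to everyone. A process decides $b$ on $f+1$ such messages and halts on $2f+1$. When one good process halts, $f+1$ good processes have sent $\mathrm{Done}(b)$, so all will halt. Thus all good processes halt within $O(1)$ time of the first decision. It suffices to bound the time of that decision, and for this we may assume that processes never stop issuing records.

\medskip
We first prove the properties that hold in every execution.

\begin{lemma}\label{lem:board}
In every iteration:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The values of any two valid final records differ by at most $\xi$ in each entry.
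\item The view of any valid update record contains all valid coins, except possibly the last one of each sender. The valid coins have total mass at most $3$, and so do the coins flipped by uncorrupted processes.
\item The senders of valid coins form a set compatible with the state of every valid final record.
\item Each valid update record computes a report. If two of them have different signs $y$, then each computes a report that is steered for the state it cites.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Of two sets of $n-f$ senders, each has at most $f$ members outside the other. So each level of averaging multiplies the spread of an entry by at most $f/(n-f)<1/2$. The initial spread is at most $2$.

(ii) Call a coin \emph{confirmed} if it has $n-f$ valid acknowledgments. All but the last valid coin of each sender are confirmed. So are all but the last of the coins that a process flips while uncorrupted. Among any $n-f$ senders of closing records, at least $f+1$ acknowledged a given confirmed coin. One of these is good, so it acknowledged the coin before closing and cited it when closing. Hence every view contains every confirmed coin.

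Now fix $2f+1$ good processes. Each acknowledges mass less than $1$, and each confirmed coin is acknowledged by at least $f+1$ of them. So the confirmed coins have mass less than $2$. One more coin per process adds at most $\omega^2$.

(iii) Fix a valid final record. In the slow version, (i) shows that each sender has $p_i\ge\frac12+\frac1{2n}-\xi$ in this record. Then~\eqref{eq:pair} gives $\Pi_{ij}\ge\gamma$.

For the fast version we use Lemma~\ref{lem:safe} below, whose proof needs only (i) and (ii). It shows that all good processes select the same record, with state $Z$ say. Any $f+1$ tickets include a good one. So each sender either lies in $S(Z)$ or has $p_i\ge0.51-\xi$. By (i) and Lemma~\ref{lem:set}, all senders have $p_i\ge1/2$, and pairs inside $S(Z)$ have $\Pi_{ij}\ge2\gamma-\xi\ge\gamma$. All other pairs have $\Pi_{ij}\ge0.004\ge\gamma$ by~\eqref{eq:pair}.

(iv) A view has mass between $1$ and $3$, and clipping ensures $x_j^2\le\Lambda a_j$. Two views differ by at most one coin per sender, so their clipped sums $\bar s_j$ differ by at most $2\sqrt\Lambda$. Hence the numbers $\sum_jx_j-\theta$ of any two valid update records differ by at most $2\sqrt\Lambda\,\omega+2n\xi<1/10$. If both signs occur, all these numbers lie in $[-1/10,1/10]$. Compatibility is (iii).
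\end{proof}

\begin{lemma}\label{lem:safe}
All decisions of good processes are equal, and their value is the input of a good process.
\end{lemma}

\begin{proof}
Let $t$ be the first iteration with a valid final record having $|y|\ge3/4$, and let $b=\sign(y)$. By Lemma~\ref{lem:board}(i), all valid final records of iteration $t$ have $by>1/2$, and so $-b\theta>n$. By Lemma~\ref{lem:board}(ii) and clipping, every view has $|\sum_jx_j|\le\sqrt{3n\Lambda}<n$. Thus all valid records $\mathrm{State}(t+1,0)$ have $y=b$, and by induction so do all later state records. Only $b$ can be decided.

If all valid records $\mathrm{State}(1,0)$ had $y=-b$, the same induction would rule out $b$. So one of them cites $f+1$ inputs equal to $b$, and one of these is from a good process.
\end{proof}

\subsection{The Loss of the Good Processes}\label{ssec:honest}

Let $\tau_t$ be the first moment at which an uncorrupted process accepts a final record of iteration $t$. We call this the \emph{reference} record and denote its value by $(y_t,Z_t)$. Let $\F_t$ be the history up to this acceptance. The moments $\tau_t$ occur in order. Because of the licenses, no uncorrupted process flips a coin of iteration $t$ before $\tau_t$.

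A coin of iteration $t$ is \emph{counted} if an uncorrupted process flips it before $\tau_{t+1}$. Fix any set $H$ of size $n-f$, with indicator $h$. For $i\in H$, let $z_i$ be $u_{t,i}$ times the sum of the counted coins of $i$, and let $b_i$ be their total mass. Put $z_i=b_i=0$ for $i\notin H$. With $N$ computed from $Z_t$, define
\[
Y=z^\top Nz,\qquad
\ell_t(H)=h^\top L(Z_t,-2ny_t,z,b)\,h+6\omega(k+Y).
\]
We set $\ell_t(H)=0$ if $\tau_t$ never occurs.

An \emph{epoch} is a block of $T$ iterations that starts at some $t_0\equiv1\pmod T$. An iteration $t$ of this epoch is \emph{typical} if the following hold for all $s$ with $t_0\le s<t$:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item for every $m$, and every process with at least $m$ counted coins in iteration $s$, the first $m$ of them have sum at most $\frac12\sqrt{\Lambda m}$ in absolute value;
\item $\eta\sum_{s'=t_0}^s(\ell_{s'}(H)-1/8)\le n$ for every set $H$ of size $n-f$.
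\end{enumerate}
This event is determined by $\F_t$. We require (T2) for every $H$ because the adversary chooses the good set adaptively.

\begin{lemma}\label{lem:typical}
Given $\F_{t_0}$, all iterations of the epoch are typical with probability at least $1-n^{-39}$.
\end{lemma}

\begin{proof}
A process flips at most $n^5$ coins per iteration. By Hoeffding's inequality, (T1) fails with probability at most $n\cdot T\cdot n^5\cdot2e^{-\Lambda/8}\le2n^{-40}$.

For (T2), fix $H$ and $t$, and condition on $\F_t$. This fixes $A$, $N$, $r$ and $\theta=-2ny_t$. The first term of $\ell_t=\ell_t(H)$ equals
\begin{equation}\label{eq:mart}
\frac1{1+\theta^2}\Big(z^\top Az-\sum_ib_iA_{ii}+2\theta\sum_iz_i/r_i\Big).
\end{equation}
When $i\in H$ flips a sign $\varepsilon$, the bracket changes by $2\varepsilon u_{t,i}\big((Az)_i+\theta/r_i\big)$. So~\eqref{eq:mart} is a martingale over the boundedly many counted flips, and it has mean zero. In the same way, $\E Y=\E\sum_ib_iN_{ii}\le6k$. Hence $\E\ell_t\le42\omega k\le1/16$. By Lemma~\ref{lem:coeff}, $|\ell_t|=O(k+Y)$.

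To bound the tail of $Y$, write $N$ as the Gram matrix of vectors $\nu_i$, so that $Y=\|\sum_iz_i\nu_i\|^2$. The vector $\sum_iz_i\nu_i$ moves by symmetric steps $\pm u_{t,i}\nu_i$, whose squared lengths add up to at most $6k$. Since $\cosh\sqrt s$ is convex in $s$, any vectors $w,v$ satisfy
\[
\tfrac12\big(\cosh\|w+v\|+\cosh\|w-v\|\big)\le\cosh\|w\|\cosh\|v\|\le e^{\|v\|^2/2}\cosh\|w\| .
\]
The resulting supermartingale gives $\E\cosh(\lambda\sqrt Y)\le e^{3k\lambda^2}$ for all real $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $1/(12k)$ gives $\E e^{Y/(24k)}\le\sqrt2$. Since $\eta k^2=o(1)$, it follows that
\[
\E\big[e^{2\eta\ell_t}\mid\F_t\big]\le1+\frac{2\eta}{16}+O(\eta^2k^2)\le e^{2\eta/8}.
\]
Thus $\exp\big(2\eta\sum_{s=t_0}^{t-1}(\ell_s-1/8)\big)$ is a supermartingale with respect to $(\F_t)$. By Ville's inequality, (T2) fails for $H$ with probability at most $e^{-2n}$. A union bound over at most $2^n$ sets completes the proof.
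\end{proof}

Call iteration $t$ \emph{open} if $\tau_t$ occurs and $|y_t|<3/4$. If $\tau_t$ occurs and $t$ is not open, then a decision has been made by $\tau_t$. The proof of Lemma~\ref{lem:safe} shows that no later iteration is open.

\begin{lemma}\label{lem:apply}
Let $H$ be a set of $n-f$ good processes. In each epoch, the iterations that are both open and typical form an initial segment. Their reference states satisfy the hypotheses of Theorem~\ref{thm:trust} with $\ell_s=\ell_s(H)$.
\end{lemma}

\begin{proof}
The first claim is immediate, and the first reference state of an epoch is $Z_\circ$. Suppose that $s$ and $s+1$ lie in the segment. Hypothesis (b) is (T2).

The value $(y_{s+1},Z_{s+1})$ is a convex combination of the values of valid update records. Both signs occur among them, because $s+1$ is open. By Lemma~\ref{lem:board}, each one applies $\Update$ to a state $Z$ close to $Z_s$ and to a report $(\theta,x,a)$ steered for $Z$. It remains to bound $h^\top L(Z,\theta,x,a)h$.

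The entries of $M$ and $N$ are $O(k)$ in size and $O(k^2)$-Lipschitz in the entries of $\Pi$. Since $\|x\|_1^2\le3n\Lambda$, replacing $(Z,\theta)$ by $(Z_s,-2ny_s)$ changes $h^\top Lh$ by at most $n^5\xi$.

Next we replace $(x,a)$ by $(z,b)$. For $i\in H$, every coin of $i$ except possibly the last lies in every view. Such a coin was therefore flipped before $\tau_{s+1}$ and is counted. So the coins of $i$ in the view and the counted coins of $i$ are two prefixes whose lengths differ by at most one. By (T1), the sum in the view is not clipped. Hence $e=h\circ x-z$ satisfies $|e_i|\le u_{s,i}$, and $|a_i-b_i|\le u_{s,i}^2$ for $i\in H$. In particular $\|e\|_1\le\omega$ and $e^\top Ne\le2k\omega^2$.

Since $-2N\preceq A\preceq2N$, we have $|e^\top Az|\le2\sqrt{e^\top Ne}\sqrt Y$. The two replacements together change $h^\top Lh$ by at most
\[
n^5\xi+4\omega\sqrt{2kY}+8k\omega^2+2\omega\ \le\ 6\omega(k+Y).
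\]
So $h^\top L(Z,\theta,x,a)h\le\ell_s(H)$, which proves (a).
\end{proof}

By Theorem~\ref{thm:trust}, the last iteration of an epoch cannot be both open and typical. Lemma~\ref{lem:typical} then gives
\begin{equation}\label{eq:epoch}
\Pr\big[\text{iteration }t_0+T-1\text{ is open}\mid\F_{t_0}\big]\le n^{-39}.
\end{equation}

\subsection{Bounding the Latency}\label{ssec:latency}

\begin{lemma}\label{lem:time}
Let $G$ be a nonempty set of good processes that all hold a license for iteration $t$ by time $\tau\ge\tau_t$. Then
\[
\tau_{t+1}\le\tau+\frac6{\sum_{i\in G}u_{t,i}^2}+O(\log n).
\]
\end{lemma}

\begin{proof}
As long as no good process has closed, each coin of a member of $G$ is acknowledged by all good processes within $3$ time units. Its sender flips again within $3$ more. So some good process closes by time $\tau+6\lceil1/\sum_{i\in G}u_{t,i}^2\rceil$. Within $2$ further units, all good processes have accepted the same coins and closed. Broadcasting the closing records and the $R+1$ levels of state records takes $O(\log n)$ time.
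\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decisions are correct by Lemma~\ref{lem:safe}. In either version, $\tau_1$ occurs within $O(\log n)$ time once all good processes have issued their inputs.

\emph{The slow version.} Let $H$ be a set of $n-f$ good processes. Every state has $\sum_{i\in H}p_i\ge n-2f$, and so $\sum_{i\in H}(2p_i-1)\ge n-3f=1$. Hence some good process has $p_i\ge\frac12+\frac1{2n}$ in the reference record, and it holds a license by time $\tau_t+2$. By Lemma~\ref{lem:time}, every iteration takes $O(n^5)$ time. By~\eqref{eq:epoch} and $T\le n^4$, the expected time from $\tau_1$ until all good processes decide is $O(n^9)$, whatever the history up to $\tau_1$.

\emph{Selection.} Consider iteration $t$ of the fast version. Let $D_j$ be the time from the moment $\tau_1$ of its $j$-th instance until all good processes decide in that instance. No good process gives an input to any instance before $\tau_t$, so $\E[D_j\mid\F_t]=O(n^9)$.

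Let $j_0$ be the sender of the reference record. By time $\tau_t+2$, every good process has given an input to instance $j_0$. Either all these inputs are $+1$, in which case instance $j_0$ decides $+1$, or some instance has already decided $+1$. In both cases all good processes go on to give inputs to all instances. By Lemma~\ref{lem:safe}, they select the same record, and some good process has accepted it. They all issue tickets by time $\tau_t+2\max_jD_j+O(\log n)$.

The set $S(Z)$ of the selected record has at least $f+1$ members, so a good process obtains a license. Lemma~\ref{lem:time} gives
\begin{equation}\label{eq:crude}
\E[\tau_{t+1}-\tau_t\mid\F_t]=O(n^{10}).
\end{equation}

\emph{The fast version.} Consider the open and typical iterations of one epoch. By Lemma~\ref{lem:apply} and Theorem~\ref{thm:trust}, they split into $O(1)$ intervals. Each interval has a set $G$ of at least $n/20$ good processes for which every reference record of the interval is a license. By Lemmas~\ref{lem:time} and~\ref{lem:weights}, these iterations take total time at most
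\[
O(T\log n)+\lceil T/n\rceil\cdot O(nk^2J^3)=O(n\log^{17}n).
\]
Whether iteration $t$ is typical is determined by $\F_t$. So by~\eqref{eq:crude} and Lemma~\ref{lem:typical}, the other open iterations of the epoch take expected total time at most $T\cdot n^{-39}\cdot O(n^{10})=o(1)$.

By~\eqref{eq:epoch}, the expected number of epochs before the first decision is $O(1)$. The expected latency is therefore $O(n\log^{17}n)$. With probability at least $1-n^{-39}$, all iterations of the first epoch are typical, and then the latency itself obeys this bound.

Suppose finally that messages are only delivered eventually. The same arguments, with ``eventually'' in place of each time bound, show that every iteration ends with probability one, first in the slow version and then in the fast one. Inequality~\eqref{eq:epoch} does not involve time, so the protocol terminates with probability one. The value of each record is computed in polynomial time, by Fact~\ref{fact:exp}, Lemma~\ref{lem:set} and the discussion after Algorithm 1.
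\end{proof}

\end{document}
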